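# Distributed optimization of a strongly convex sum of randomly placed nonconvex costs: A round-complexity perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex average of $N$ smooth, possibly nonconvex costs that are assigned to the agents of a network by a uniformly random permutation. Let $D$ be the diameter, $\kappa$ the condition number, and $\Gamma$ a quantity comparing the radius of a ball with the fourth root of its volume. We first design a hub-based algorithm for a known graph. On an undirected graph, it reaches accuracy $\varepsilon$ in $\big(D+(\Gamma+DN^{-1/4})\sqrt\kappa\big)\ln(3/\varepsilon)$ rounds, up to a factor subpolynomial in $\kappa$, the dimension and $\ln(3/\varepsilon)$. We then show that every randomized gradient algorithm needs $(D+\Gamma\sqrt\kappa)\ln(1/\varepsilon)$ rounds up to logarithms, provided that $\varepsilon$ is polynomially small in $N$ and the dimension is polynomially large in $N$, $\kappa$ and the algorithm's budget. In this regime, the bounds match up to subpolynomial factors on undirected graphs that have at least $\kappa^2$ agents, are vertex-transitive, or are grids. On a $d$-dimensional grid, the coefficient of $\sqrt\kappa$ is $D^{1-d/4}$ for $d<4$ and $1$ for $d\ge4$. Both bounds have versions for digraphs, where they need not match.

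## 1. Introduction

In distributed optimization, agents minimize the average of their local costs by exchanging messages with their neighbors. The average may be strongly convex although no local cost is convex. This happens when costs are perturbed for privacy [2], and in eigenvector computation [3]. Li, Antsaklis and Lin [1] showed that a primal-dual flow still converges exponentially in this setting, because a sufficiently strong network compensates for the lack of passivity of the gradients. Their work raises a quantitative question: how much communication does this compensation require, and which feature of the topology determines the amount?

For adversarially placed costs, the answer is largely known. Accelerated gradient descent along a spanning tree takes $O(D\sqrt\kappa\ln(1/\varepsilon))$ rounds, and span-based methods cannot do better on paths [4]. Gossip methods attain the corresponding spectral bound up to logarithms without local convexity [5]; see [6] for the remaining logarithmic factors. The hard instances put complementary parts of the objective at opposite ends of the network.

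When the placement is unrelated to the topology, each neighborhood is a random sample of the whole problem. Statistical preconditioning [7,8] exploits a large sample stored at one agent, but it gives no gain when each agent holds one arbitrary cost. Neighborhood averaging has been studied for stochastic gradient noise [9]. For centralized sums of nonconvex costs, the gradient complexity $N+N^{3/4}\sqrt\kappa$ is attainable [10], and related lower bounds appear in [11,12]. Its decentralized version [13] still multiplies $\sqrt\kappa$ by a global network factor.

In this paper, we bound the round complexity under random placement for the cost class of [1]. Our contributions are as follows.

- We give an algorithm that consults small neighborhoods often and large ones rarely. On every undirected graph, it replaces $D\sqrt\kappa$ by at most $D+D^{3/4}\sqrt\kappa$, up to the subpolynomial factor above (Theorem 2). The obstacle is that the iterates become correlated with the few costs near the hub. Known methods for reusing samples [14] remove such correlation by solving subproblems almost exactly, which here would require the whole network. We remove it using sampled gradients only (Theorem 1).

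- We prove a lower bound for all randomized gradient algorithms with messages of any size, in polynomially large dimension and at polynomially small accuracy (Theorem 3). It rests on a dissipation inequality whose storage is the distance from the optimizer to everything the agents have seen.

- We show that the two bounds match for the undirected graphs listed in the abstract (Corollary 1). For grids, the critical dimension is four.

Section 2 collects the preliminaries. Section 3 states the problem and the algorithm. Section 4 proves the main results, Section 5 evaluates them on grids, and Section 6 concludes.

## 2. Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $C,C',c_1$ denote positive absolute constants, which may change between occurrences. TV stands for total variation distance.

*Convex Analysis:* A function is $l$-smooth if its gradient is $l$-Lipschitz. If $\varphi$ is $\lambda$-strongly convex, its envelope $F(y)=\min_x\{\varphi(x)+\frac\beta2\|x-y\|^2\}$ is $\beta$-smooth and $\frac{\lambda\beta}{\lambda+\beta}$-strongly convex. It has the same minimizer as $\varphi$, and the minimum is attained at $y-\nabla F(y)/\beta$.

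**Lemma 1.** *Let $F$ be $\beta$-smooth and $\alpha$-strongly convex with minimizer $z$, where $\beta=B^2\alpha$. Define $R(x,v)^2=\frac2\alpha(F(x)-F(z))+\|v-z\|^2$. If*
$$y=\frac{Bx+v}{B+1},\qquad x^+=y-\frac{\nabla F(y)}\beta+e,\qquad v^+=x+B(x^+-x),$$
*then $R(x^+,v^+)\le(1-\frac1{2B})R(x,v)+\sqrt2B\|e\|$.*

**Proof.** For $e=0$, Nesterov's method contracts $R^2$ by the factor $1-1/B$ [19, Ch. 4]. Since $\|\nabla F\|^2\le2\beta(F-F(z))$, the function $\sqrt{2(F-F(z))/\alpha}$ is $B$-Lipschitz. Finally, $e$ moves $v^+$ by $Be$. □

*Graph Theory:* Let $\mathcal G$ be a strongly connected digraph with $N\ge2$ agents. Let $\operatorname{dist}(w,v)$ be the length of a shortest path from $w$ to $v$, and let $D$ be its maximum. For integers $r\ge1$, put $V_v(r)=\#\{w:\operatorname{dist}(w,v)<r\}$, and define
$$\Gamma=\min_v\ \max_{r:\,V_v(r)\le N/2}\ \frac r{V_v(r)^{1/4}}.\tag{1}$$
Then $1\le\Gamma\le D$. Define $\bar\Gamma$ in the same way from the symmetrized distance $\max\{\operatorname{dist}(w,v),\operatorname{dist}(v,w)\}$. For undirected graphs, $\bar\Gamma=\Gamma$.

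*Gaussian Variables:* A symmetric Gaussian matrix of variance $s^2$ has independent centered entries on and above the diagonal, with variance $s^2$ off the diagonal and $2s^2$ on it. We also allow the variance to depend on the block. We use the following standard facts; see [20] for (G2) and (G3).

- (G1) The TV between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ is at most $\|x-y\|/(2\sigma)$.
- (G2) Of two centered Gaussian processes, the one with smaller mean-square increments has the smaller expected supremum (Sudakov–Fernique). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. In particular, an $n\times n$ symmetric Gaussian matrix of variance $s^2$ has norm at most $2.5s\sqrt n$, except with probability $2e^{-n/16}$.
- (G3) For a standard Gaussian vector $\xi$, $\mathbb P(|\xi^\top A\xi-\operatorname{tr}A|>u)\le2\exp(-c_1\min\{u^2/\|A\|_F^2,\,u/\|A\|\})$ (Hanson–Wright).
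- (G4) After adaptively chosen linear measurements of a standard Gaussian vector, its component orthogonal to the measured directions is conditionally standard Gaussian.

## 3. Formulation and algorithm

The agents cooperate to solve
$$\min_{x\in\mathbb R^m}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x).\tag{2}$$

**Assumption 1.** Each $f_i$ is $l$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=l/\mu\ge4$.

**Assumption 2.** The graph is strongly connected. The costs are fixed first and then assigned, one per agent, by a uniformly random permutation.

An algorithm with $t$ rounds has phases $0,\dots,t$. In each phase, an agent evaluates its own gradient at adaptively chosen points and sends arbitrary messages, which its out-neighbors receive in the next phase. The agents know $\mathcal G$, $l$ and $\mu$, and may share randomness. The algorithm *succeeds* if every agent outputs a point within $\varepsilon\|x^*\|$ of the solution $x^*$, where $0<\varepsilon<1$.

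**Remark 1.** We assume neither similarity of the costs nor second derivatives. The target is the exact minimizer of (2), which does not depend on the placement.

Our algorithm is run by a *hub*, an agent attaining the minimum in $\bar\Gamma$. Let $\Lambda=\max\{\Lambda_0,\,m\kappa\ln(3/\varepsilon)\}$, where $\Lambda_0$ is a large absolute constant, and set
$$B=e^{(\ln\Lambda)^{2/3}}\ge100,\qquad p=\lceil10(\ln\Lambda)^{1/3}\rceil,\qquad\rho=B^{-4},\qquad\theta=1-\tfrac1{4B}.$$
Let $J$ be the least integer with $B^{2J}\ge B\kappa$, and let $\lambda_j=\mu B^{2(J-j)}$ for $0\le j\le J$. A *problem of level $j$* is
$$\varphi(x)=f(x)+\tfrac{\lambda_j-\mu}2\|x\|^2-\lambda_j\langle u,x\rangle.$$
It is $\lambda_j$-strongly convex, so its minimizer $z(u)$ is $1$-Lipschitz in $u$. The hub stores it as a pair $(c,g)$, with an *anchor* $c$ and $g=\nabla\varphi(c)$. This pair determines $u$, although the hub does not know $u$.

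A *batch* $S$ is a list of costs. By polling their owners, the hub moves the anchor to $x$:
$$\mathrm{Move}_j(c,g,x;S)=\Big(x,\ g+(\lambda_j-\mu)(x-c)+\frac1{|S|}\sum_{i\in S}\big(\nabla f_i(x)-\nabla f_i(c)\big)\Big).$$

We define routines $\mathrm{Solve}_j$ recursively, starting from $\mathrm{Solve}_0(c,g)=c-g/\lambda_0$. For $1\le j<J$, a batch of routine $j$ consists of $n_j=\lceil(l/(\rho\lambda_{j-1}))^2\rceil$ independent uniformly chosen costs. A batch of routine $J$ consists of all $N$ costs.

Routine $j\ge1$ treats problems of level $j-1$ by the procedures $\mathrm{Erase}_0=\mathrm{Solve}_{j-1}$ and
$$\mathrm{Erase}_{i+1}(c,g)=\mathrm{Erase}'_i\big(\mathrm{Move}_{j-1}(c,g,x;S)\big),\qquad x=\mathrm{Erase}_i(c,g).\tag{3}$$
Here $S$ is a batch of routine $j$, and $\mathrm{Erase}_i$, $\mathrm{Erase}'_i$ and $S$ use independent randomness. The gradient at $x$ is estimated afresh from the original anchor $c$.

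Then $\mathrm{Solve}_j(c,g)$ starts from $x_0=v_0=c$ and iterates
$$\begin{aligned}y_k&=(Bx_k+v_k)/(B+1),\\x_{k+1}&=\mathrm{Erase}_p\big(\mathrm{Move}_j(c,g,y_k;S_k)\big)+\sigma_k\xi_k,\\v_{k+1}&=x_k+B(x_{k+1}-x_k),\end{aligned}\tag{4}$$
where $\xi_k$ is standard Gaussian and $\sigma_k=\rho\theta^k\|g\|/((l+\lambda_j)\sqrt m)$. It returns $x_{K_j}$, or $c$ if $g=0$. Here $K_j$ is the least $K$ with $\theta^K\le1/(4B^2)$ if $j<J$, and with $\theta^K\le\varepsilon/(20B)$ if $j=J$.

The pair passed to $\mathrm{Erase}_p$ is read as a problem of level $j-1$. With an exact gradient, it would be $\varphi+\frac\beta2\|\cdot-y_k\|^2$, where $\beta=\lambda_{j-1}-\lambda_j$.

A *seed* of $\mathrm{Solve}_j$ consists of $K_j2^p$ batches, $K_j$ Gaussian vectors and $2^p$ seeds of $\mathrm{Solve}_{j-1}$, all independent. Each iteration of (4) has its own batches, but **all iterations use the same $2^p$ seeds of $\mathrm{Solve}_{j-1}$**. The algorithm draws one seed of $\mathrm{Solve}_J$, computes $\mathrm{Solve}_J(0,\nabla f(0))$, and broadcasts the result.

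**Lemma 2.** *For $j<J$, let $L_j$ be the total length of the batches of routines $1,\dots,j$ in this seed. Under Assumption 2, the seed can be realized with its stated law so that, for every $j<J$, these batches involve only the $\min\{L_j,N\}$ agents nearest to the hub.*

**Proof.** Fill the batches with independent uniform labels from $\{1,\dots,N\}$. Order the labels by the lowest routine in which they occur, with unused labels last. Assign them in this order to the agents, sorted by symmetrized distance from the hub. The placement is uniform and independent of the labels. Hence the resulting bijection from labels to costs is uniform and independent of the labels, and the sampled costs are independent and uniform. □

**Remark 2.** Accelerated proximal iterations are from [21], anchored gradient estimates from [22], and nested anchors from [23]. Adding noise in order to reuse randomness is the idea of [14,15]. The new ingredient is recursion (3), which makes reuse possible when exact gradients are unavailable.

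## 4. Main results

We first show that (3) rapidly forgets the randomness of the lower routine.

Fix $j\ge1$, and describe problems of level $j-1$ by $(c,u)$. Let $T_i$ be $\mathrm{Erase}_i$ with every call of $\mathrm{Solve}_{j-1}$ replaced by the exact minimizer. Call a random map *accurate* if, for every input $(c,u)$, its output is within $\|c-z(u)\|/B$ of $z(u)$ in $L^2$. Let $P_i$ be $\mathrm{Erase}_i$ with the calls replaced by independent copies of an accurate map. The procedures $T_i$ and $P_i$ share their batches.

**Theorem 1.** *Let Assumption 1 hold, let $i\le p$, and put $\Delta=\|c-z(u)\|$. Then:*

*i) $\|T_i(c,u)-z(u)\|_{L^2}\le2\rho\Delta$ and $\|P_i(c,u)-z(u)\|_{L^2}\le2\Delta/B$.*

*ii) $\|P_i(c,u)-T_i(c,u)\|_{L^2}\le(9/B)^i\Delta/B$.*

**Proof.** Let $e_S=(\nabla f-|S|^{-1}\sum_{i\in S}\nabla f_i)/\lambda_{j-1}$. Moving the anchor from $c$ to $x$ replaces $u$ by $u_x=u+e_S(x)-e_S(c)$. By the choice of $n_j$, points $x,\bar x$ independent of $S$ satisfy
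$$\|e_S(x)-e_S(\bar x)\|_{L^2}\le\rho\|x-\bar x\|_{L^2}.\tag{5}$$

For i), put $\eta=\rho$ for $T_i$ and $\eta=1/B$ for $P_i$, and use induction on $i$. If the first output $x$ in (3) has error at most $2\eta\Delta$, then $\|u_x-u\|_{L^2}\le\rho(1+2\eta)\Delta\le1.1\eta\Delta$. Hence
$$\|x-z(u_x)\|_{L^2}\le4\eta\Delta.\tag{6}$$
The second output therefore has error at most $(1.1\eta+8\eta^2)\Delta\le2\eta\Delta$.

Next, with $a_i=(1+5\rho)^i\le2$, we claim that
$$\|T_i(c,u)-T_i(\bar c,\bar u)\|_{L^2}\le a_i\|u-\bar u\|+3\rho\|c-\bar c\|.\tag{7}$$
This holds for $T_0(c,u)=z(u)$. Let $h$ denote the left side at index $i$. By (5), and by (7) applied to $T_i'$, the left side at index $i+1$ is at most
$$a_i\big(\|u-\bar u\|+\rho h+\rho\|c-\bar c\|\big)+3\rho h\le a_{i+1}\|u-\bar u\|+(2\rho+15\rho^2)\|c-\bar c\|.$$
This proves (7).

Part ii) holds for $i=0$. Suppose that it holds for $i$, and put $\epsilon_i=(9/B)^i/B$, $x=P_i(c,u)$ and $\bar x=T_i(c,u)$. By (6),
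$$\|P_i'(x,u_x)-T_i'(x,u_x)\|_{L^2}\le4\epsilon_i\Delta/B.$$
By (5) and (7),
$$\|T_i'(x,u_x)-T_i'(\bar x,u_{\bar x})\|_{L^2}\le5\rho\|x-\bar x\|_{L^2}\le5\rho\epsilon_i\Delta.$$
Adding the two bounds gives ii) for $i+1$. □

**Remark 3.** The error bound in i) does not improve with $i$. What decays is the influence of the lower routine on the output, and this is all that reuse requires.

We now bound the number of rounds. Below, $\chi$ denotes any factor of the form $\exp(C(\ln\Lambda)^{2/3})$.

**Theorem 2.** *Under Assumptions 1 and 2, the algorithm succeeds with probability at least $0.9$ and uses at most*
$$\chi\,\Big(D+\big(\bar\Gamma+DN^{-1/4}\big)\sqrt\kappa\Big)\ln\frac3\varepsilon$$
*rounds. Each agent evaluates at most $\chi\sqrt\kappa\ln(3/\varepsilon)$ gradients.*

**Proof.** *An ideal iteration.* Fix a problem of level $j\ge1$ with minimizer $z$, and put $\Delta=\|c-z\|$. Consider (4) with $T_p$ in place of $\mathrm{Erase}_p$. Apply Lemma 1 to the envelope of $\varphi$ with $\beta=\lambda_{j-1}-\lambda_j$, whose condition number is $B^2$. Write $R_k=R(x_k,v_k)$. Then $R_0\le2B\Delta$ and $\|y_k-z\|\le R_k$, and the exact proximal point is within $R_k$ of $y_k$.

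Condition on $(x_k,v_k)$. The error $e$ in Lemma 1 has three sources, with the following bounds in $L^2$:

- the batch $S_k$ shifts the proximal point by at most $\rho(R_k+\Delta)$;
- $T_p$ misses the shifted point by at most $2\rho(R_k+\rho(R_k+\Delta))$;
- the noise has size at most $\rho\theta^k\Delta$.

Their sum is at most $4\rho(R_k+\Delta)$. Lemma 1 gives $\|R_{k+1}\|_{L^2}\le\theta\|R_k\|_{L^2}+6B\rho\Delta$, and so
$$\|R_k\|_{L^2}\le(2B\theta^k+24B^{-2})\Delta.$$
For $j<J$, the ideal iteration is thus an accurate map. For $j=J$ only the noise is present, and Lemma 1 gives $\|R_k\|_{L^2}\le2B\theta^k\Delta$. By Markov's inequality, the ideal output then has error at most $\varepsilon\Delta$ with probability at least $0.99$.

In both cases, for $k<K_j$, the anchor of the problem passed to $T_p$ is within $4B\theta^k\Delta$ of its minimizer in $L^2$. For $j<J$, this uses $\theta^k>1/(4B^2)$.

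*Comparison with the actual iteration.* Let $\zeta_j$ be the supremum, over inputs, of the TV between the outputs of $\mathrm{Solve}_j$ and of the ideal iteration. Put $\zeta_0=0$, since $\lambda_0\ge Bl$ makes $\mathrm{Solve}_0$ accurate.

For fixed batches and lower seeds, both iterations are Markov chains with Gaussian steps of equal covariance. Couple them until they first differ. By (G1), the TV is at most
$$\sum_k\mathbb E\min\{1,\|\mathrm{Erase}_p-T_p\|/(2\sigma_k)\},$$
where both procedures are evaluated at the input produced by the *ideal* iteration. That input is independent of the lower seeds and of the batches inside $\mathrm{Erase}_p$. Hence we may replace the $2^p$ lower calls by accurate maps, at a cost of $2^p\zeta_{j-1}$, and apply Theorem 1 ii). Since $\sigma_k\ge\rho\theta^k\Delta/(2\kappa\sqrt m)$, we obtain
$$\zeta_j\le K_j\Big(2^p\zeta_{j-1}+4\kappa\sqrt m\,B^4(9/B)^p\Big).$$

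We have $J\le C(\ln\Lambda)^{1/3}$, $B^J\le B^{3/2}\sqrt\kappa$, and $K_j\le12B\ln B$ for $j<J$. Therefore
$$\prod_{i=j}^J(K_i2^p)\le\chi B^{J-j}\ln(3/\varepsilon).\tag{8}$$
Also $(9/B)^p\le B^{-p/2}\le\Lambda^{-5}$. It follows that $\zeta_J\le\chi\Lambda^{-3}\le0.01$ when $\Lambda_0$ is large. This proves the success probability.

*Counting rounds.* Suppose that the $s$-th nearest agent is at symmetrized distance $r\ge1$ from the hub. Fewer than $s$ agents are strictly closer. If at most $N/2$ are, then $r\le\bar\Gamma s^{1/4}$. Otherwise, $r\le D\le D(2s/N)^{1/4}$. Polling the $s$ nearest agents thus takes at most $4(\bar\Gamma+DN^{-1/4})s^{1/4}$ rounds.

The full seed contains only $2^{p(J-j)}$ seeds of routine $j$. Hence $L_j\le\chi n_j$, and $L_j^{1/4}\le\chi\sqrt\kappa\,B^{-(J-j)}$ for $j<J$. The number of polls made by routine $j$ is bounded by (8). By Lemma 2, each routine $j<J$ therefore uses at most $\chi(\bar\Gamma+DN^{-1/4})\sqrt\kappa\ln(3/\varepsilon)$ rounds. Routine $J$ makes $\chi\ln(3/\varepsilon)$ polls of $2D$ rounds each. Finally, an agent evaluates at most two gradients per poll. □

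**Remark 4.** On an undirected graph, $V_v(r)\ge r$ for the radii in (1), and $N\ge D$. Hence the bound is at most $\chi(D+D^{3/4}\sqrt\kappa)\ln(3/\varepsilon)$. The algorithm uses a hub and shortest-path routing, so it is not a gossip protocol.

We next state the lower bound. It also covers gossip protocols and discretized primal-dual methods.

**Theorem 3.** *Let $\mathcal G$ be strongly connected, $\kappa\ge4$ and $\varepsilon\le N^{-36}$. Consider an algorithm with $t$ rounds and at most $Q\ge t+2$ gradient evaluations, in dimension $m\ge(N\kappa Q)^C$. Suppose that, under random placement, it succeeds with probability at least $1/2$ on every family of quadratic costs satisfying Assumption 1. Then*
$$t\,\ln^2\!\big(N(t+1)\big)\ \ge\ c_1\,(D+\Gamma\sqrt\kappa)\ln(1/\varepsilon).$$

Different agents may have small neighborhoods at different radii, so the hard instance must act at all radii at once. We construct it first, and prove Theorem 3 after two lemmas.

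Let $k$ be a power of two of order $(N\kappa Q)^{C'}$, with $C'$ large, and let $M=k^{10}$. We call a probability *overwhelming* if it is at least $1-e^{-c_1\sqrt k}$, and write $o(1)$ for $O(k^{-1/5})$. Split $x$ into blocks $x_a$, $0\le a\le\bar a$, of dimensions $M\pi_a^3$, where $\pi_a=2^{-a}$. Any remaining coordinates carry the known cost $\frac l2\|\cdot\|^2$ and are ignored. For a parameter $\nu$, define $Z=\sum_a\pi_a\in[1,2)$, $\delta=\nu^2/4$, and
$$w_{ab}=\frac{\pi_a\pi_b}{2Z}+\frac{\pi_a}2\mathbf 1_{a=b},\qquad\gamma_a=\frac{1-\nu/\pi_a}{\pi_a^2},\qquad\alpha_a=\frac1{\gamma_a}+\sum_bw_{ab}\pi_b^3\gamma_b-\delta.$$
Note that $\sum_bw_{ab}=\pi_a$. We require $\pi_{\bar a}\ge1/N$, $\nu\ge1/\kappa$ and $\gamma_a\ge1/(10N)$ for all $a$.

Block $a$ has $s_a\le N$ *types*. Each type is given to $\lfloor N/s_a\rfloor$ costs, and the remaining costs have no type in this block. Let $X$ be symmetric Gaussian with variance $\pi_a\pi_b/(2ZM)$ in block $(a,b)$. For each type $\tau$, let $W_{a,\tau}$ be symmetric Gaussian on block $a$ with variance $\pi_a/(2M)$. All these matrices are independent. Up to a common scaling, the costs are $f_i(x)=\frac12x^\top A_ix-e_1^\top x$, where
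$$A_i=\bigoplus_a\alpha_aI+X+\bigoplus_a\frac{N\,W_{a,\tau_a(i)}}{\lfloor N/s_a\rfloor\sqrt{s_a}}.$$
Here $\tau_a(i)$ is the type of cost $i$, and the last summand is zero if there is none. The average $H$ of the $A_i$ equals $\bigoplus_a\alpha_aI$ plus a symmetric Gaussian matrix $W$ with block variances $w_{ab}/M$. The solution is $x^*=H^{-1}e_1$.

**Lemma 3.** *With overwhelming probability, $\|X\|\le2$, all $\|W_{a,\tau}\|\le2\pi_a^2$, and $H\succeq\frac{\nu^2}2I$.*

**Proof.** The norm bounds follow from (G2), since $X$ is a two-sided diagonal contraction of a matrix of variance $1/(2M)$ and size at most $8M/7$.

Fix the block norms $\|x_a\|^2=h_a$ with $\sum_ah_a=1$. Compare the process $-x^\top Wx$ with $2M^{-1/2}\sum_a\sqrt{(wh)_a}\langle\xi_a,x_a\rangle$, where the $\xi_a$ are standard Gaussian. Between $x$ and $y$, the mean-square increment of the second exceeds that of the first by
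$$\frac4M\sum_{a,b}w_{ab}\big(h_a-\langle x_a,y_a\rangle\big)\big(h_b-\langle x_b,y_b\rangle\big)\ge0.$$
Thus (G2) gives
$$\mathbb E\max(-x^\top Wx)\le2\sum_a\sqrt{\pi_a^3h_a(wh)_a}\le\sum_ah_a\Big(\pi_a^2+\sum_bw_{ab}\pi_b\Big).$$
The maximum is $\sqrt{2/M}$-Lipschitz in the underlying standard Gaussians. Concentration and a $1/k$-net of block norms show that the bound holds for all $h$, up to $o(1)$, with overwhelming probability. Finally, $1/\gamma_a\ge\pi_a^2+\nu\pi_a+\nu^2$ implies $\alpha_a\ge\pi_a^2+\sum_bw_{ab}\pi_b+\nu^2-\delta$. □

Fix the placement and the algorithm's randomness, and count the outputs as $N$ further queries. We strengthen the oracle: a query $y$ to cost $i$ reveals $Xy_a$ and $W_{a,\tau_a(i)}y_a$ for every block $a$.

A *schedule* is a set $\Omega$ of pairs (agent, phase) that is closed under the causal past. That is, if $(v,u)\in\Omega$ and $0\le u'\le u-\operatorname{dist}(v',v)$, then $(v',u')\in\Omega$. There are at most $(t+2)^N$ schedules, and each can be executed on its own. Let $\Omega_{a,\tau}$ be the smallest schedule containing those pairs of $\Omega$ whose agent has type $\tau$ in block $a$.

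Let $\mathcal K_a(\Omega)$ be the span of the block-$a$ components of $e_1$ and of all queries and revealed vectors in $\Omega$. We use the storage functions
$$\mathcal S_a(\Omega)=\min_{y\in\mathcal K_a(\Omega)}\|x_a^*-y\|^2.$$

**Lemma 4.** *Put $q_a=(1-\delta)(1-\nu/\pi_a)^2$. With overwhelming probability, for all $a$ and $\Omega$,*
$$\mathcal S_a(\Omega)\ge q_a\Big(\frac1{2s_a}\sum_\tau\mathcal S_a(\Omega_{a,\tau})+\sum_b\frac{\pi_b}{2Z}\mathcal S_b(\Omega)\Big),\qquad\mathcal S_a(\emptyset)\ge q_a\frac{\pi_{\bar a}}4\|x^*\|^2.\tag{9}$$

**Proof.** Fix $a$ and $\Omega$, and condition on everything revealed in $\Omega$. Let $\Pi=\bigoplus_b\Pi_b$ project, in each block, onto the orthogonal complement of the queries. Let $\Pi_{a,\tau}$ do the same in block $a$ for the queries of type $\tau$. By (G4), $X$ is a known matrix plus $\Pi X'\Pi$, and $W_{a,\tau}$ is a known matrix plus $\Pi_{a,\tau}W'_{a,\tau}\Pi_{a,\tau}$. The primed matrices are independent copies, and the known matrices have range in $\bigoplus_b\mathcal K_b$.

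Choose a $k$-dimensional subspace $U$ of block $a$ orthogonal to $\mathcal K_a$. Write $H=\begin{bmatrix}H_U&Y\\Y^\top&H'\end{bmatrix}$ with respect to $U\oplus U^\perp$. Given $H'$, the rows of $Y$ are independent centered Gaussian vectors. Their covariance is the restriction to $U^\perp$ of
$$\Sigma=\frac{\pi_a}M\Big(\frac1{2s_a}\sum_\tau\Pi_{a,\tau}+\sum_b\frac{\pi_b}{2Z}\Pi_b\Big),\qquad\|\Sigma\|\le\frac1M.$$
Let $G=H^{-1}$, let $G_U$ be its compression to $U$, and let $x'=H'^{-1}e_1$. Block elimination gives
$$G_U^{-1}=H_U-YH'^{-1}Y^\top,\qquad x_U^*=-G_UYx',\qquad x^*_{U^\perp}-x'=-H'^{-1}Y^\top x_U^*.\tag{10}$$
On the event of Lemma 3 we have $\|H'^{-1}\|\le2/\nu^2$, and we apply (G3) conditionally on any such $H'$.

*Step 1: $G_U\succeq\gamma_aI$.* With overwhelming probability, all entries of $H_U-\alpha_aI$ and of $YH'^{-1}Y^\top-\operatorname{tr}(\Sigma H'^{-1})I$ are $O(\nu^{-2}M^{-1/4})$. Both matrices then have norm $o(1)$. The matrix $H'^{-1}$, padded with zeros, differs from $G$ by rank $k$. The matrix $\Sigma$ differs from $\bigoplus_b(w_{ab}/M)I$ by rank at most $k$. With $\hat\gamma_b$ the normalized trace of the $b$-th diagonal block of $G$, we get
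$$0\prec G_U^{-1}\preceq\Big(\alpha_a+\delta-\sum_bw_{ab}\pi_b^3\hat\gamma_b\Big)I.\tag{11}$$

Without any conditioning, the same argument proves (11) for every group in a partition of block $a$ into groups of $k$ coordinates. Inverting and averaging the traces gives
$$\frac1{\hat\gamma_a}-\frac1{\gamma_a}\le\sum_bw_{ab}z_b,\qquad z_b:=\pi_b^3(\gamma_b-\hat\gamma_b).$$
If the largest $z_a$ were positive, this would imply $z_a\le\pi_a^4\gamma_a\hat\gamma_az_a<z_a$. Hence $\hat\gamma_b\ge\gamma_b$ for all $b$, and (11) yields $G_U\succeq\gamma_aI$.

*Step 2.* By (G3), $\|Yx'\|^2\ge(1-o(1))k\,x'^\top\Sigma x'$. By (10), $\|x^*-x'\|\le(1+2\|H\|/\nu^2)\|x_U^*\|$. Since $k\|\Sigma\|\le k^{-9}$, Step 1 and the triangle inequality give
$$\|x_U^*\|^2\ge(1-o(1))\,\gamma_a^2k\,x^{*\top}\Sigma x^*.$$
The conditional law of $H$ is invariant under rotations of the orthogonal complement of $\mathcal K_a$ in block $a$. The component of $x^*$ in that space therefore has a uniform direction, and (G3) gives
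$$\|x_U^*\|^2\le(1+o(1))\frac k{M\pi_a^3}\mathcal S_a(\Omega).$$
Combining the last two bounds,
$$\mathcal S_a(\Omega)\ge q_a\Big(\frac1{2s_a}\sum_\tau\|\Pi_{a,\tau}x_a^*\|^2+\sum_b\frac{\pi_b}{2Z}\|\Pi_bx_b^*\|^2\Big).$$
The block-$a$ components of the queries of type $\tau$ lie in $\mathcal K_a(\Omega_{a,\tau})$, which gives the first inequality in (9). For $\Omega=\emptyset$, all the projections are identities, which gives the second. A union bound over $a$ and $\Omega$ finishes the proof. □

**Proof of Theorem 3.** Let $\Omega_0$ be the full schedule. Every output has squared error at least $\sum_a\mathcal S_a(\Omega_0)$. For each of the two instances below, the events of Lemmas 3 and 4 and the success of the algorithm occur together with positive probability. We work on such an outcome.

*The diameter term.* Take $\bar a=0$, $s_0=N$ and $\nu=1-1/(10N)$. Then $5NI\preceq A_i\preceq15NI$, so Assumption 1 holds after scaling. By (9),
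$$\mathcal S_0(\Omega)\ge N^{-12}\mathcal S_0(\Omega_{0,\tau})\ \text{ for every }\tau,\qquad\mathcal S_0(\emptyset)\ge N^{-12}\|x^*\|^2.$$
Choose agents with $\operatorname{dist}(v',v)=D$. Applying the type of $v$ and then that of $v'$ lowers the latest phase of a schedule by at least $D$. After $\lfloor t/D\rfloor+1$ such pairs, the schedule is empty. Hence $\varepsilon\ge N^{-12t/D-18}$, and
$$t\ge\frac{D\ln(1/\varepsilon)}{24\ln N}\ge D.\tag{12}$$

*The volume term.* For each agent $v$, let $r(v)$ attain the inner maximum in (1), and let $a(v)$ be the least $a\ge0$ with $16^a\ge V_v(r(v))$. Then
$$\Gamma\,2^{a(v)}\le2r(v)\le2D.\tag{13}$$
Take $\bar a=\max_va(v)$, $s_a=\min\{2\cdot16^a,N\}$ and $\nu=\sqrt{22/\kappa}$. If $\nu>\pi_{\bar a}/2$, then $\Gamma\sqrt\kappa\le20D$ by (13), and (12) suffices. Otherwise, Lemma 3 gives $\|A_i\|\le3+2+6=11$ and $H\succeq(11/\kappa)I$. Assumption 1 then holds after scaling, and $q_a\ge e^{-5\nu/\pi_a}$.

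We read (9) through an auxiliary Markov chain $(a_i,\Omega_i)$, with $a_0$ drawn from $\pi/Z$. At each step, with probability $1/2$, it *reads* a uniform type $\tau$ of the current block $a$ and replaces $\Omega$ by $\Omega_{a,\tau}$. Otherwise, it redraws the block from $\pi/Z$. Iterating (9) gives
$$\varepsilon^2\ge\frac1{4N}\,\mathbb E\Big[\mathbf 1_{\Omega_n=\emptyset}\prod_{i=0}^nq_{a_i}\Big].\tag{14}$$

Put $\ell=\lceil C\ln(Nt)\rceil$, $n=\lceil200\ell t/\Gamma\rceil$ and $\omega(v)=32\ell\,2^{a(v)}$. At least half of the types of block $a(v)$ are absent from the ball $\{v':\operatorname{dist}(v',v)<r(v)\}$. Whatever the past, two consecutive steps read such a type with probability at least $\pi_{a(v)}/16$. A window of $\omega(v)$ steps thus fails to read one with probability at most $e^{-\ell}$. With probability at least $3/4$, no window fails for any $v$.

On this event, suppose that $\Omega_n\ne\emptyset$. Unwinding the definition of $\Omega_{a,\tau}$ yields agents $v_1,\dots,v_n$ with $\sum_i\operatorname{dist}(v_{i+1},v_i)\le t$, where $v_i$ has the type read at step $i$ whenever a type is read. Within $\omega(v_i)$ steps after position $i$, the sequence leaves the ball of $v_i$. By (13), these steps cover a distance of at least $\Gamma\omega(v_i)/(64\ell)$. Concatenating such windows gives
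$$t\ge\frac{\Gamma\,(n-1-\max_v\omega(v))}{64\ell}.$$
By (12) and (13), $\max_v\omega(v)\le64\ell t/\Gamma$, so the right side exceeds $t$. This contradiction shows that $\Omega_n=\emptyset$.

Each $a_i$ has law $\pi/Z$. By Markov's inequality, $\sum_{i\le n}1/\pi_{a_i}\le4(n+1)(\bar a+1)$ with probability at least $3/4$. Therefore (14) gives
$$2\ln(1/\varepsilon)\le\ln(8N)+20\nu(n+1)(\bar a+1)\le\ln(8N)+\frac{Ct\ln^2(Nt)}{\Gamma\sqrt\kappa}.$$
Together with $\varepsilon\le N^{-36}$ and (12), this proves the theorem. □

**Remark 5.** Conditioning a random matrix on adaptive queries is the method of [16,17]; see [18] for sharp centralized bounds. The equation relating $\alpha$ and $\gamma$ is a vector Dyson equation [24], and Lemma 3 is a finite-dimensional form of Lehner's bound [25]. The storage inequality (9) is what connects these tools to the topology.

The two theorems now combine.

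**Corollary 1.** *Let $\mathcal G$ be undirected and connected, $\kappa\ge4$ and $\varepsilon\le N^{-36}$. Suppose that one of the following holds:*

*i) $N\ge\kappa^2$;*

*ii) $V_v(\lceil c_0D\rceil)\le N/2$ for all $v$, where $c_0>0$ is fixed.*

*Put $\Xi=N\kappa\ln(3/\varepsilon)$. Allow $Q=\Xi^{C'}$ gradient evaluations, with $C'$ large, and let $m=\lceil(N\kappa Q)^C\rceil$. Under Assumptions 1 and 2, the optimal number of rounds for success probability $0.9$ is*
$$(D+\Gamma\sqrt\kappa)\ln(1/\varepsilon),$$
*up to a factor $\exp(O((\ln\Xi)^{2/3}))$. Condition ii) holds with $c_0=1/2$ for every vertex-transitive graph.*

**Proof.** In case i), $DN^{-1/4}\sqrt\kappa\le D$. In case ii), $\Gamma\ge c_0DN^{-1/4}$. Since $\bar\Gamma=\Gamma$, the claim follows from Theorems 2 and 3. In a vertex-transitive graph, the open balls of radius $\lceil D/2\rceil$ around two agents at distance $D$ are disjoint and have equal size. □

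## 5. Examples

Consider an undirected grid of fixed dimension $d$ with equal sides. Here $V_v(r)\asymp r^d$ for $1\le r\le D$, condition ii) holds, and $\Gamma\asymp\max\{1,D^{1-d/4}\}$. In the regime of Corollary 1, the numbers of rounds per unit of $\ln(1/\varepsilon)$ are as follows, up to subpolynomial factors.

| Network | Spanning-tree method [4] | Optimal under random placement |
|---|---|---|
| Path or ring | $D\sqrt\kappa$ | $D+D^{3/4}\sqrt\kappa$ |
| Grid, $d=2$ | $D\sqrt\kappa$ | $D+D^{1/2}\sqrt\kappa$ |
| Grid, $d=3$ | $D\sqrt\kappa$ | $D+D^{1/4}\sqrt\kappa$ |
| Grid, $d\ge4$ | $D\sqrt\kappa$ | $D+\sqrt\kappa$ |

From dimension four on, the cost of the network and the cost of ill-conditioning add. Below dimension four, no algorithm can separate them.

**Remark 6.** Local nonconvexity has a polynomial price here. For *convex* quadratics on a ring, one may use statistical preconditioning [7] with the $n$ agents nearest to the hub, regularized by $\lambda\asymp l\ln(2m)/n$. By the matrix Chernoff bound, this takes about $1+\sqrt{\kappa/n}$ outer steps. Each costs about $N+n^{3/2}$ rounds when the preconditioner is applied by Chebyshev iteration. With $n=N^{2/3}$, the total is $N+N^{2/3}\sqrt\kappa$ up to logarithms. By Theorem 3, nonconvex quadratics require $N+N^{3/4}\sqrt\kappa$.

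## 6. Conclusion

This paper bounded the communication needed to minimize a strongly convex average of randomly placed, smooth, nonconvex costs. An erasing recursion allowed nearby costs to be reused without exact gradients, and a dissipation inequality limited all algorithms in high dimension. Under the conditions of Corollary 1, the bounds agree up to subpolynomial factors, and the topology enters only through $D$ and $\Gamma$.

Three gaps remain. The term $DN^{-1/4}\sqrt\kappa$ is unmatched when $N<\kappa^2$ and most agents lie in a core of small radius. On digraphs such as the directed ring, $\bar\Gamma$ can be much larger than $\Gamma$. Finally, we do not know whether the factor $\chi$ can be made polylogarithmic.

## References

[1] W. Li, P. J. Antsaklis, H. Lin. Primal-dual algorithm for distributed optimization: A dissipativity-based perspective. arXiv:2602.07196, 2026.

[2] E. Nozari, P. Tallapragada, J. Cortés. Differentially private distributed convex optimization via functional perturbation. *IEEE Trans. Control Netw. Syst.* 5, 2018.

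[3] D. Garber et al. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[5] H. Ye, L. Luo, Z. Zhou, T. Zhang. Multi-consensus decentralized accelerated gradient descent. *JMLR* 24, 2023.

[6] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

[7] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

[8] Y. Tian, G. Scutari, T. Cao, A. Gasnikov. Acceleration in distributed optimization under similarity. *AISTATS*, 2022.

[9] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

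[10] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

[11] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[12] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[13] Z. Liu, B. K. H. Low. Decentralized sum-of-nonconvex optimization. *AAAI*, 2024.

[14] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[15] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.* 58, 1999.

[16] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[17] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

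[18] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[19] A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. *Found. Trends Optim.* 5, 2021.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[22] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[23] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[24] O. Ajanki, L. Erdős, T. Krüger. Universality for general Wigner-type matrices. *Probab. Theory Relat. Fields* 169, 2017.

[25] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.
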